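# Functional Graphical Models Revisited: A Short Proof and a Correction of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When an objective is a sum of terms on small cliques of variables, one may hope to optimize it from offline data that covers each clique separately. The main theorem of Kuba, Uehara, Abbeel and Levine (2024) expresses this as a regret bound. We show that the theorem is false as printed: on a four-variable problem that meets all of its assumptions, no algorithm has vanishing regret. We then prove what can be recovered. With the correlation assumption replaced by the inequality that the original proof tries to derive from it, the bound follows from a union bound and one chain of inequalities. This proof uses no regression theorem or concentration inequality, and it improves the coverage coefficient to its square root. The same union bound gives the printed inequality, with a problem-dependent constant, on every problem where that inequality is true.

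## 1 INTRODUCTION

Suppose that a laboratory has measured a fixed collection of designs and must propose a better one without further experiments. In offline data-driven optimization (DDO), it would fit a surrogate to the measurements and maximize the surrogate. The difficulty is that the maximizer may lie far from the data, where a good fit guarantees little.

Kuba et al. (2024) address this with *functional graphical models* (FGMs), under which the objective splits over the maximal cliques of a graph. Their main result, Theorem 2 of that paper, bounds the regret in terms of how well the data covers each clique. Its proof imports a least-squares generalization theorem, distributes the error among the cliques using a bound on pairwise correlations, and transfers each piece to the learned design. This paper asks: *How much of this argument is needed?*

The generalization theorem can be dropped. The labels are exact and the model is well specified, so a wrong surrogate is eliminated as soon as one sample lands where it is wrong. The correlation step, however, cannot be justified. Let the data consist of vectors in $\{-1,1\}^4$ whose coordinates sum to zero. Each coordinate is uniform, and each pair has correlation $-1/3$. Yet the objectives $\pm(x_1+x_2+x_3+x_4)$ produce identical labels and have opposite maximizers. **The printed theorem therefore has no proof at full strength, and we do not claim one.**

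We make three contributions. First, we give a short, self-contained proof of the regret bound under a repaired correlation assumption, with better dependence on coverage and without centering (Theorem 2). Second, we show that a repair is necessary (Proposition 1) and determine exactly when the printed inequality holds (Theorem 3). Lastly, we prove the underlying clique decomposition by a direct induction (Theorem 1), so that no step relies on an outside result.

## 2 RELATED WORK

Our tools are classical, and come from three areas.

**Graphical Models.** Kuba et al. (2024) obtain the clique decomposition from the theorem of Hammersley and Clifford (1971). Bacchus and Grove (1995) established the corresponding decomposition for utility functions. Resetting coordinates to a reference point is the device behind both Hammersley and Clifford's argument and the Möbius inversion proof of Grimmett (1973). Our induction is a compressed use of it.

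**Additive Models.** Inequalities that control additive components by their sum appear in Stone (1985). The closest precedent for our transfer step is Dong and Ma (2022), who bound the error of additive models under distribution shift using marginal density ratios and an eigenvalue of a normalized kernel. Our chain of inequalities applies their principle to cliques. Zhan et al. (2024) choose a convenient decomposition of the error when the data has product structure. Lemma 2(b) does the same, using the orthogonal decomposition of Hoeffding (1948).

**Offline Optimization.** Bounding regret by the surrogate's error under two policies is standard, and Kuba et al. (2024) also do so. We replace their regression step by the Occam argument of Blumer et al. (1987). Our lower bounds use Le Cam's two-point method. The regret theorem is restated by Kuba, Abbeel and Levine (2024), and we know of no earlier correction or alternative proof.

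## 3 PRELIMINARIES

Let $\mathcal X=\prod_{i\in\mathcal V}\mathcal X_i$, with $\mathcal V$ finite. We observe $n$ independent inputs $x\sim p$, each labeled by $y=f(x)$. A *policy* is a distribution on $\mathcal X$, and its value is $J(\pi)=\mathbb E_\pi f$. We compete with the best policy $\pi^\star$ in a class $\Pi$.

Let $\mathcal C$ be the set of maximal cliques of a graph on $\mathcal V$. For each $C\in\mathcal C$, let $\mathcal F_C$ be a finite class of functions of $x_C$. Write $\mathcal F$ for the class of sums $g=\sum_C g_C$ with $g_C\in\mathcal F_C$. The algorithm under study computes

$$
\hat f\in\arg\min_{g\in\mathcal F}\sum_{k=1}^n\big(g(x^{(k)})-y^{(k)}\big)^2,
\qquad
\hat\pi\in\arg\max_{\pi\in\Pi}\mathbb E_\pi\hat f .
$$

All functions are measurable, maxima over $\Pi$ are assumed to be attained, and ties may be broken arbitrarily.

**Notation.** We write $m=|\mathcal C|$ and $\|u\|^2=\mathbb E_p u^2$. For $\delta\in(0,1)$, set

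$$
K=\sup_{C,\ \pi\in\Pi,\ x_C}\frac{\pi(x_C)}{p(x_C)},
\qquad
B=\max_{g\in\mathcal F}\sup_x|g(x)-f(x)|,
\qquad
\varepsilon=\frac{\log(|\mathcal F|/\delta)}{n}.
$$

We assume that the coverage coefficient $K$ is finite. Then $K\ge1$, and $\mathbb E_\pi v\le K\,\mathbb E_p v$ for every $\pi\in\Pi$ and every nonnegative function $v$ of a single clique. As in Kuba et al. (2024), $\lesssim$ hides a problem-dependent constant. That constant may not depend on $n$ or $\delta$.

## 4 FUNCTIONAL GRAPHICAL MODELS

We begin with the structure that justifies additive surrogates.

**Definition 1 (FGM; Kuba et al., 2024).** A graph on $\mathcal V$ is an FGM of $f$ if, for any distinct nonadjacent $i,j$, one can write $f=\phi+\psi$, where $\phi$ does not depend on $x_i$ and $\psi$ does not depend on $x_j$.

**Theorem 1 (Clique Decomposition).** *If $\mathcal C$ is the set of maximal cliques of an FGM of $f$, then $f(x)=\sum_{C\in\mathcal C}f_C(x_C)$ for some functions $f_C$.*

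The original statement also requires $e^f$ to be integrable, which our proof does not need. All proofs appear in Appendices A and B.

## 5 ELIMINATION SUFFICES FOR A REGRET BOUND

### 5.1 Regret Guarantees

We first recall the printed claim. It assumes that $f=\sum_C f_C$ and that, for all cliques:

1. every $g_C\in\mathcal F_C$ has mean zero under $p$;
2. $\operatorname{Corr}_p[g_C,g_D]\le\sigma<1$ for $C\ne D$, $g_C\in\mathcal F_C$ and $g_D\in\mathcal F_D$;
3. $f_C\in\mathcal F_C$;
4. $|g_C|\le1$ for every $g_C\in\mathcal F_C$.

It concludes that, with probability at least $1-\delta$,

$$
J(\pi^\star)-J(\hat\pi)\ \lesssim\ \frac{K}{\sqrt{1-\sigma}}\sqrt{\frac{m\sum_C\log(|\mathcal F_C|/\delta)}{n}} .
\tag{R}
$$

The original proof uses Assumptions 1 and 2 for one purpose, which is to assert the following condition with $u_C=g_C-f_C$.

**Assumption 2\*.** There is a $\sigma<1$ such that, for each $g\in\mathcal F$, the error $g-f$ has a decomposition $\sum_C u_C(x_C)$ with

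$$
(1-\sigma)\sum_C\|u_C\|^2\le\|g-f\|^2 .
$$

This condition does not follow from Assumptions 1–4. We take it as a hypothesis here, and derive it from concrete conditions in Section 5.2.

**Theorem 2 (Regret).** *Under Assumptions 2\*, 3 and 4, with probability at least $1-\delta$,*

$$
J(\pi^\star)-J(\hat\pi)\ \le\ 2B\sqrt{\frac{K\,m\log(|\mathcal F|/\delta)}{(1-\sigma)\,n}} .
$$

*In particular, (R) holds with constant $2B\le4m$. If the samples are i.i.d. with $y=f(x)+\xi$, where $\mathbb E[\xi\mid x]=0$ and $|\xi|\le\nu$, the same bound holds with $4(B+2\nu)$ in place of $2B$.*

The proof has two steps. A surrogate that fits the data differs from $f$ on a set of probability at most $\varepsilon$, so its squared error is at most $B^2\varepsilon$. Cauchy–Schwarz then carries this error to every policy, one clique at a time.

**Coverage term.** The bound grows with $\sqrt K$, whereas (R) grows with $K$. The gain comes from changing measure after squaring the error.

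**Leading constant.** The factor $B$ is the range of the errors. When it is bounded by an absolute constant, so is the constant in (R). Assumption 4 alone gives $B\le2m$. Section 5.3 shows that the constant must sometimes be at least $\sqrt m/5$, even when $\sigma=0$. We do not determine its optimal growth between $\sqrt m$ and $m$.

### 5.2 Assumptions on the Data

Assumption 2\* prevents errors on different cliques from canceling on the data. It holds in two natural situations.

**Lemma 2 (Sufficient Conditions).** *Suppose that Assumptions 3 and 4 hold.*

*(a) Suppose also that Assumption 1 holds. For $g\in\mathcal F$, put $h_C=g_C-f_C$ and $\rho_{CD}=\max\{0,-\operatorname{Corr}_p[h_C,h_D]\}$, with $\rho_{CD}=0$ if either variance vanishes. If $\sum_{D\ne C}\rho_{CD}\le\sigma<1$ for all $g$ and $C$, then Assumption 2\* holds with this $\sigma$.*

*(b) If $p$ is a product distribution, then Assumption 2\* holds with $\sigma=0$.*

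Part (a) is the direct repair of Assumption 2. One must bound the *sum* of the negative correlations between *errors*. A pairwise bound $\rho$ on these correlations thus suffices when $(m-1)\rho<1$.

Part (b) places no restriction on how the cliques overlap. It covers the uniform and standard Gaussian data distributions used by Kuba et al. (2024). It applies even when two classes contain the same nonconstant function of a shared variable, in which case Assumption 2 fails.

### 5.3 Relation with the Printed Theorem

The gap lies in Appendix B.3 of Kuba et al. (2024). After expanding $\|\sum_C h_C\|^2$, the argument bounds the cross terms from above and then uses that estimate as a bound from below. It also applies Assumption 2 to differences of class members. The next result shows that no other argument can close the gap.

Let $m\ge4$ be even and let $\mathcal X=\{-1,1\}^m$. Take the edgeless graph, the classes $\mathcal F_{\{i\}}=\{x_i,-x_i\}$, and $\Pi$ equal to the set of all policies. Put $s(x)=\sum_i x_i$. Let $p_0$ be uniform on $\{s=0\}$, let $p_1$ be uniform on $\{\pm(1,\dots,1)\}$, and let $\mu$ be uniform on $\mathcal X$.

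**Proposition 1 (Counterexamples).** *In each case below, both objectives $f=\pm s$ satisfy Assumptions 1–4 with $K=2$. For every algorithm, at least one of them gives regret at least $m$ with probability at least $1/4$.*

| Case | Data distribution $p$ | $\sigma$ | $n$ |
|---|---|---|---|
| (a) | $p_0$ | $1/(m-1)$ | arbitrary |
| (b) | $(1-\frac1{2n})p_0+\frac1{2n}\mu$ | $1/(m-1)$ | arbitrary |
| (c) | $(1-\frac1m)p_0+\frac1m p_1$ | $0$ | $m/2$ |

Fix $\delta=1/8$. In case (a), one of the two objectives is bad for infinitely many $n$, while the right side of (R) tends to zero. This refutes the printed theorem for any problem-dependent constant. Taking absolute values in Assumption 2, or imposing it on errors, does not help, because every function of a binary variable is affine. The case also shows that the threshold $(m-1)\rho<1$ is sharp for even $m\ge4$.

Case (b) shows that, even under full support, the constant cannot be a function of $m$, $K$, $\sigma$ and the classes alone.

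In case (c) the coordinates are orthonormal, so Assumptions 2 and 2\* both hold with $\sigma=0$. The right side of (R) equals $2\sqrt{2m\log16}<5\sqrt m$. The hidden constant must therefore exceed $\sqrt m/5$.

It remains to decide for which individual problems (R) is true. Call a problem *identifiable* if, whenever $g\in\mathcal F$ equals $f$ almost surely under $p$, every maximizer of $\mathbb E_\pi g$ over $\Pi$ also maximizes $J$.

**Theorem 3 (Exact Scope of the Printed Bound).** *Fix a problem with exact labels that satisfies Assumptions 1–4. Then (R) holds with some finite constant, for all $n$, $\delta$ and tie-breaking rules, if and only if the problem is identifiable.*

In particular, the printed theorem is true whenever every policy in $\Pi$ is absolutely continuous with respect to $p$. By case (b), its constant can then be arbitrarily large, so Theorem 2 is the quantitative statement to use.

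## 6 CONCLUSION

The regret bound for FGMs comes down to two facts: wrong surrogates are eliminated by the data, and errors that do not cancel can be transferred clique by clique. The printed correlation assumption does not rule out cancellation, and the theorem fails under it. Once this assumption is repaired, the proof takes a few lines and gives a better dependence on coverage. A natural next step is to estimate the parameter in Assumption 2\* for the learned representations on which FGMs are used in practice.

## A Auxiliary Facts

**Lemma 1 (Elimination; after Blumer et al., 1987).** *If $f\in\mathcal F$ and the labels are exact, then $p(\hat f\ne f)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Since $f$ has zero loss, $\hat f$ agrees with $f$ at every sample. A fixed $g$ with $p(g\ne f)>\varepsilon$ does so with probability at most $e^{-n\varepsilon}=\delta/|\mathcal F|$. Sum over $g\in\mathcal F$. ∎

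## B Proofs Of The Results

### B.1 Proof of Theorem 1

Fix $a\in\mathcal X$ and write $f^S(x)=f(x_S,a_{\mathcal V\setminus S})$. If $S$ is not a clique, it contains distinct nonadjacent $i,j$, and

$$
f^S=f^{S\setminus\{i\}}+f^{S\setminus\{j\}}-f^{S\setminus\{i,j\}} .
$$

Indeed, this identity is linear in $f$, and it holds for any function that ignores $x_i$ or ignores $x_j$. By induction on $|S|$, each $f^S$ is a linear combination of functions $f^T$ with $T$ a clique, possibly empty. Take $S=\mathcal V$ and assign each term to a maximal clique containing its $T$. ∎

### B.2 Proof of Theorem 2

Write $h=\hat f-f=\sum_C u_C$ as in Assumption 2\*. On the event of Lemma 1, $\|h\|^2\le B^2\varepsilon$. For every $\pi\in\Pi$, Cauchy–Schwarz, coverage and Assumption 2\* give, in that order,

$$
(\mathbb E_\pi h)^2\ \le\ m\sum_C\mathbb E_\pi u_C^2\ \le\ mK\sum_C\|u_C\|^2\ \le\ \frac{mK}{1-\sigma}\,\|h\|^2 .
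$$

Since $\mathbb E_{\pi^\star}\hat f\le\mathbb E_{\hat\pi}\hat f$,

$$
J(\pi^\star)-J(\hat\pi)\ \le\ \mathbb E_{\hat\pi}h-\mathbb E_{\pi^\star}h\ \le\ 2B\sqrt{\frac{mK\varepsilon}{1-\sigma}} .
$$

This implies (R), because $\sqrt K\le K$ and $\log(|\mathcal F|/\delta)\le\sum_C\log(|\mathcal F_C|/\delta)$. ∎

**Noisy labels.** Only the bound on $\|h\|^2$ changes, and we obtain it by the usual exponential moment calculation. Put $M=B+2\nu$, which we may assume positive. For a fixed $g\in\mathcal F$ with error $e=g-f$, the excess loss on one sample is $Z=e(e-2\xi)$. It satisfies $|Z|\le M^2$, $\mathbb EZ=\|e\|^2$ and $\mathbb EZ^2\le M^2\|e\|^2$. As $\exp(-t)\le1-t+t^2$ for $|t|\le1$,

$$
\Pr[\hat f=g]\ \le\ \Pr\Big[\sum_{k=1}^n Z_k\le0\Big]\ \le\ \Big(\mathbb E\exp\frac{-Z}{2M^2}\Big)^n\ \le\ \exp\Big(-\frac{n\|e\|^2}{4M^2}\Big).
$$

Summing over those $g$ with $\|e\|^2>4M^2\varepsilon$ shows that $\|h\|^2\le4M^2\varepsilon$ with probability at least $1-\delta$. The proof above then applies with $2M$ in place of $B$. ∎

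### B.3 Proof of Lemma 2

Let $h_C=g_C-f_C$ and $h=\sum_C h_C$.

(a) The $h_C$ are centered, so for $C\ne D$,

$$
\mathbb E_p[h_Ch_D]\ \ge\ -\rho_{CD}\|h_C\|\|h_D\|\ \ge\ -\tfrac12\rho_{CD}\big(\|h_C\|^2+\|h_D\|^2\big).
$$

Summing over ordered pairs gives

$$
\|h\|^2\ \ge\ \sum_C\Big(1-\sum_{D\ne C}\rho_{CD}\Big)\|h_C\|^2\ \ge\ (1-\sigma)\sum_C\|h_C\|^2 .
$$

(b) List the cliques as $C_1,\dots,C_m$. Let $P_k$ integrate out the coordinates outside $C_k$ against $p$. By Fubini's theorem, these operators on bounded functions are idempotent and commute. They are also self-adjoint in $L^2(p)$. Define

$$
u_k=P_k\prod_{j<k}(I-P_j)\,h,
$$

which is a function of $x_{C_k}$. Telescoping gives $\sum_k u_k=h-\prod_{j\le m}(I-P_j)h$. The last term vanishes, since $I-P_j$ annihilates $h_{C_j}$. For $j<k$ we have $P_ju_j=u_j$ and $P_ju_k=0$, so $u_j$ and $u_k$ are orthogonal. Hence $\sum_k\|u_k\|^2=\|h\|^2$. ∎

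### B.4 Proof of Proposition 1

The edgeless graph is an FGM of $\pm s$, and Assumptions 3 and 4 are immediate. Each distribution is invariant under $x\mapsto-x$, so each coordinate is uniform. This gives Assumption 1 and $K=2$.

For $i\ne j$, exchangeability gives

$$
0=\mathbb E_{p_0}s^2=m+m(m-1)\,\mathbb E_{p_0}[x_ix_j].
$$

Thus $\mathbb E[x_ix_j]$ equals $-1/(m-1)$ under $p_0$. It equals $1$ under $p_1$ and $0$ under $\mu$. Taking mixtures, $|\mathbb E_p[x_ix_j]|$ is at most the stated $\sigma$ in each case, which gives Assumption 2.

In each case, Bernoulli's inequality shows that all $n$ inputs lie in $\{s=0\}$ with probability at least $1/2$. Run the algorithm for $f=s$ and for $f=-s$, using the same inputs and the same internal randomness. On this event both runs see the same data and return the same policy $\hat\pi$. Their regrets are $m-\mathbb E_{\hat\pi}s$ and $m+\mathbb E_{\hat\pi}s$, and one of these is at least $m$. The two probabilities of regret at least $m$ therefore sum to at least $1/2$, so one of them is at least $1/4$. ∎

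### B.5 Proof of Theorem 3

Suppose that the problem is identifiable. Let $q$ be the smallest nonzero value of $p(g\ne f)$ over $g\in\mathcal F$, with $q=1$ if there is none. On the event of Lemma 1, either $\hat f=f$ almost surely and the regret is zero, or $q\le\varepsilon$. The regret never exceeds $2m$, so in both cases it is at most $2m\sqrt{\varepsilon/q}$. Since $K,m\ge1$, this gives (R) with constant $2m\sqrt{(1-\sigma)/q}$.

Otherwise, some $g\in\mathcal F$ equals $f$ almost surely and has a maximizer $\pi\in\Pi$ with $J(\pi)<J(\pi^\star)$. For every $n$, this $g$ almost surely has zero loss. Breaking ties in favor of $g$ and $\pi$ gives a fixed positive regret, whereas the right side of (R) tends to zero. ∎
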